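# Staffing and Routing in a Large Call Center: The Worst-Case Convergence Rate of an LP-Based Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the call center model of Bassamboo, Harrison and Zeevi (2006), with several customer classes and agent pools, exponential service and patience times, and random, time-varying, unobserved arrival rates. Those authors proved, without a rate, that a method based on linear programming (LP) is asymptotically optimal. Let $N$ be the scale of the workforce and $\kappa$ the length of the horizon on the scale of service times. Suppose that the arrival rates are bounded and piecewise Hölder with exponent $H$, and satisfy a margin condition with exponent $\alpha\in[0,1]$, which is vacuous for $\alpha=0$. For every network we construct a nonpreemptive, nonanticipating policy whose excess cost, divided by the call volume $\kappa N$, is at most of order $\kappa^{-H(1+\alpha)/(1+H)}+N^{-(1+\alpha)/2}$, with a factor $\log N$ on the second term when $\alpha=1$. The benchmark is the original one, which permits preemption and clairvoyance. Against that benchmark, no nonpreemptive, nonanticipating policy has a better worst-case rate. Our policy is also asymptotically optimal for every fixed càdlàg arrival rate process with finite expected volume, however $\kappa$ and $N$ tend to infinity.

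*Subject classifications:* call centers; staffing; dynamic routing; abandonments; doubly stochastic arrivals; rates of convergence.

## 1. Introduction

This paper addresses two questions about LP-based management of a call center. The first is how fast its cost approaches the optimum as the system grows. The second is whether any implementable method can approach the optimum faster.

We use the model of Bassamboo, Harrison and Zeevi (2006), hereafter BHZ. A manager staffs several pools before demand is known and then routes impatient callers to agents, so as to minimize personnel costs plus abandonment penalties. The number of agents is of order $N$, and each agent can serve of order $\kappa$ calls during the planning horizon.

The main result of BHZ, in its final form (their Theorem 4), gives a nonpreemptive policy whose cost divided by the optimal cost tends to one. It assumes continuous arrival rates, $N/\log\kappa\to\infty$ and $\kappa/\log N\to\infty$. It gives no error estimate.

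Our quantitative results assume that the arrival rates are bounded and piecewise $H$-Hölder, and that the expected fraction of time during which the LP is within $x$ of degeneracy is $O(x^\alpha)$. This is Assumption 1 in §3. Put $\rho=\rho_1+\rho_2$, where

$$
\rho_1=\kappa^{-H(1+\alpha)/(1+H)},\qquad
\rho_2=\begin{cases}N^{-(1+\alpha)/2},&0\le\alpha<1,\\ N^{-1}\log N,&\alpha=1.\end{cases}\tag{1}
$$

Our contributions are the following.

(1) Under Assumption 1, we prove a *finite-system lower bound*. No policy, even a clairvoyant one, beats the LP value by more than $O(\kappa N\rho_1+\kappa)$ (Theorem 1).

(2) Under the same assumption, a *basis-tracking policy* is within $O(\kappa N\rho)$ of optimal (Theorem 2). It never interrupts a service, does not observe the arrival rates, and does not use $H$ or $\alpha$. The network may contain cycles and the LP may have ties. For piecewise Lipschitz rates with a bounded density, $\rho=1/\kappa+(\log N)/N$.

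(3) The same policy is *asymptotically optimal without either growth condition* of BHZ, for any fixed càdlàg rate process with finite expected volume (Theorem 3).

(4) For every $H\in(0,1]$ and $\alpha\in[0,1]$, the order $\kappa N\rho$ is *the best possible in the worst case* for nonpreemptive, nonanticipating policies, measured against the BHZ benchmark (Theorem 4).

**Earlier Results and Related Work.** The staffing rule is due to Harrison and Zeevi (2005). Bassamboo et al. (2005, 2009) extend the first-order theory to admission control and to processing networks. Finer error estimates for staffing are known for a single class and a single pool in steady state; see Bassamboo and Randhawa (2010), Bassamboo, Randhawa and Zeevi (2010), and Koçağa et al. (2015). The second of these papers shows that uncertainty in the arrival rate makes the fluid prescription more accurate, an effect seen in the dependence of (1) on $\alpha$. It also cites a working paper by the same authors on priority policies in parallel server networks, which we have not seen.

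For networks, the closest rate results that we know assume constant arrival rates. Kerimov et al. (2025) show that regret in dynamic matching scales as the reciprocal of a *general position gap*, and our quantity $\Delta$ is their notion. He et al. (2026) add abandonment and obtain relative error $O(1/N)$ with a positive gap and $O(N^{-1/2})$ without one. Those models have no reusable servers. For overloaded loss networks, Xie et al. (2025) prove regret of order $\log N$, and Bray (2026) shows in a two-class system that foresight removes it. That logarithm occurs at a fixed nondegenerate rate, whereas ours comes from averaging $1/\Delta$ over nearly degenerate rates.

Several of our tools are borrowed. Following a preemptive allocation by blocking overpopulated activities is an idea of Atar et al. (2004) and Atar (2005). Stability through leaf elimination on a tree appears in Stolyar and Yudovina (2012). Atar et al. (2006) use cycles of activities to shift headcounts, as our first example does. The margin condition is modeled on that of Mammen and Tsybakov (1999).

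Section 2 states the model and §3 the assumptions. Section 4 presents the results, §5 the two examples that establish sharpness, and §6 some limitations. Appendix A proves the main results and Appendix B the supporting lemmas.

## 2. Problem Formulation

There are $m$ classes, $r$ pools and $n$ activities. In activity $j$, an agent of pool $k(j)$ serves a customer of class $i(j)$ at rate $\mu_j>0$. A waiting class $i$ customer abandons at rate $\gamma_i>0$. Define

$$B_{ij}=1\{i(j)=i\},\quad R_{ij}=\mu_jB_{ij},\quad A_{kj}=1\{k(j)=k\},\quad \Gamma=\operatorname{diag}(\gamma_i),$$

and let $\underline\mu$ be the least of all the $\mu_j$ and $\gamma_i$.

Demand is described by a càdlàg process $\Lambda$ on $[0,1]$ with values in $\mathbb R^m_+$ and $\mathbb E\int_0^1|\Lambda|<\infty$. For $\kappa\ge1$ and $N\ge2$, the system starts empty, runs on $[0,\kappa]$, and has arrival rates $N\lambda(t)$, where $\lambda(t)=\Lambda(t/\kappa)$. This is the $\kappa$th system of BHZ, with their $f(\kappa)=\kappa N$ and $T=1$, after time is stretched by the factor $\kappa$.

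**Controls and Costs.** A *policy* consists of a deterministic staffing vector $b\in\mathbb R^r_+$ and a càdlàg process $X$ in $\mathbb R^n_+$, where $X_j(t)$ is the number of agents engaged in activity $j$. Let $\Pi_i^{(1)},\Pi_i^{(2)},\Pi_i^{(3)}$ be independent unit Poisson processes, independent of $\Lambda$. Cumulative arrivals, completions and abandonments are

$$F_i(t)=\Pi_i^{(1)}\Big(N\!\int_0^t\!\lambda_i\Big),\quad D_i(t)=\Pi_i^{(2)}\Big(\int_0^t(RX)_i\Big),\quad G_i(t)=\Pi_i^{(3)}\Big(\int_0^t\gamma_iQ_i\Big).$$

The policy is *admissible* if the headcounts $Z$, queues $Q$ and idle agents $I$ satisfy

$$Z=F-D-G,\qquad Q=Z-BX\ge0,\qquad I=b-AX\ge0.$$

We call $\Xi=(X,Q,I)$ the state. Given positive vectors $c$ and $p$, the cost and its optimal value are

$$\mathcal J=\kappa\,c\cdot b+p\cdot G(\kappa),\qquad V=\inf\mathbb E\,\mathcal J,$$

with the infimum over all admissible policies.

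**Discussion.** As in BHZ, the infimum includes policies that interrupt services or see the future. A policy is *nonanticipating* if it uses only past events, past values of $\lambda$ and independent randomization. Under such a policy, and conditionally on $\Lambda$, the processes $F,D,G$ have intensities $N\lambda,RX,\Gamma Q$.

A policy is *nonpreemptive* if $b$ and $X$ are integer valued and every service runs to completion. Here a class $i$ completion is attributed at random to a class $i$ customer in service, in proportion to service rates. A policy with both properties is *implementable*.

We write $\mathbb E^\Lambda$ for expectation given $\Lambda$, and $|\cdot|$ for the Euclidean norm.

## 3. The Planning LP and the Parameter Regime

**The Planning LP.** For $\lambda\in\mathbb R^m_+$ and $b\in\mathbb R^r_+$, let

$$\pi(\lambda,b)=\min\{p\cdot\Gamma q:\ Rx+\Gamma q=\lambda,\ Ax+\iota=b,\ \xi=(x,q,\iota)\ge0\}.\tag{2}$$

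Fix a minimizer $b_*$ of the convex function

$$\varphi(b)=c\cdot b+\mathbb E\int_0^1\pi(\Lambda(t),b)\,dt,$$

and put $\varphi_*=\varphi(b_*)$. When we discuss bases or our own policy, pools with $b_{*k}=0$ and their activities are deleted, and their coordinates are read as zero. Competing policies may use those pools.

Among the solutions of (2) with $b=b_*$, keep those that maximize $\sum_k\iota_k$, and let $\xi(\lambda)$ be the lexicographically smallest of these. Regard classes and pools as nodes, activities as edges, and $q_i$ and $\iota_k$ as the slack variables of the nodes.

**Proposition 1.** *For each $\lambda$ one can choose a basis $\beta(\lambda)$ with basic solution $\xi(\lambda)$ such that, with $\Delta(\lambda)=\min_{a\in\beta(\lambda)}\xi_a(\lambda)$:*

*(i) $\xi(\cdot)$ and $\Delta(\cdot)$ are Lipschitz;*

*(ii) if $\beta(\lambda)\ne\beta(\lambda')$, then $\Delta(\lambda)\le|\xi(\lambda)-\xi(\lambda')|$;*

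*(iii) the basic activities form a spanning forest, and each of its trees has exactly one basic slack variable.*

The node that carries this slack variable is the *root* of its tree.

**Assumption 1.** *There are constants $H\in(0,1]$, $\alpha\in[0,1]$ and $L\ge1$ with the following properties.*

*(a) Almost surely, $|\Lambda|\le L$, and $[0,1]$ splits into at most $L$ intervals, possibly random, on each of which $|\Lambda(t)-\Lambda(s)|\le L|t-s|^H$.*

*(b) For all $x>0$, $\int_0^1\mathbb P\{\Delta(\Lambda(t))\le x\}\,dt\le Lx^\alpha$.*

Part (b) always holds with $\alpha=0$. It holds with $\alpha=1$ and a suitable $L$ if $\Lambda$, sampled at a uniform time, has a bounded density with bounded support. Indeed, solving from the leaves shows that each basic variable is either a nonconstant affine function of $\lambda$ or one of the constants $b_{*k}>0$. For small $x$, the set $\{\Delta\le x\}$ therefore lies in finitely many slabs of width $O(x)$.

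Unless stated otherwise, $C$ denotes a constant that may change from line to line and depends only on $R,A,\Gamma,p,c,b_*,H,\alpha,L$.

## 4. Main Results

### 4.1. A Finite-System Lower Bound

**Theorem 1.** *Under Assumption 1, for all $\kappa\ge1$ and $N\ge2$,*

$$V\ge\kappa N\big[\varphi_*-C(\rho_1+N^{-1})\big].$$

The LP value itself is not a lower bound. As §5 shows, a network with a cycle can carry work from busy periods into quiet ones without making anyone wait.

### 4.2. A Basis-Tracking Policy

Staff $b=\lceil Nb_*\rceil$. The routing rule has a large parameter $\tau\ge1$ and a small parameter $\eta>0$, both depending only on $(R,A,\Gamma)$. At the review time $t_l=l\tau$, compute

$$\hat\lambda_l=\frac{F(t_l)-F(t_{l-1})}{N\tau}\quad(l\ge1),\qquad\hat\lambda_0=0.$$

For the period $[t_l,t_{l+1})$, set

$$\hat\xi=(\hat x,\hat q,\hat\iota)=N\xi(\hat\lambda_l),\quad \hat z=B\hat x+\hat q,\quad \hat\beta=\beta(\hat\lambda_l),\quad\hat\Delta=\Delta(\hat\lambda_l).$$

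Let $\tilde\xi(z)=(\tilde x,\tilde q,\tilde\iota)$ be the vector supported on $\hat\beta$ that solves

$$B\tilde x+\tilde q=z,\qquad A\tilde x+\tilde\iota=b.\tag{3}$$

By Proposition 1(iii), it is found uniquely by subtraction from the leaves to the roots, and it is integral when $z$ is.

The rule maintains an integer *quota* $u_j$ for each activity. At the review time, and after each arrival, completion or abandonment, it takes two steps.

1. *Set the quotas.* Each period opens in *feedback mode*, with $u=\tilde x(Z)$. This mode lasts as long as
$$1+|Z-\hat z|+|(X-\tilde x(Z))^+|\le\eta N\hat\Delta.\tag{4}$$
From the first failure of (4) to the end of the period, the rule is in *fixed mode*, with $u=\lfloor\hat x\rfloor$.

2. *Start services.* Scan the activities in a fixed order. Start services in activity $j$ for as long as $X_j<u_j$, $Q_{i(j)}>0$ and $I_{k(j)}>0$.

The policy is implementable and never observes $\lambda$. In feedback mode the quotas depend on the estimate only through the basis, so an estimation error that preserves the basis does not affect them.

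To state the policy's main property, extend $\lambda$ by $0$ before time $0$ and by $\lambda(\kappa)$ after time $\kappa$. Let $\omega_l$ be the oscillation of $\lambda$ on $[t_{l-1},t_{l+1}]$, and define

$$\varepsilon_l^2=\frac1N+\sum_{l'=0}^l2^{l'-l}\omega_{l'}^2,\qquad \psi(\varepsilon,\Delta)=\frac{\varepsilon^2}{\max(\varepsilon,\Delta)},\qquad \mathcal N(t)=\sum_{a\notin\beta(\lambda(t))}\Xi_a(t).$$

**Proposition 2.** *For suitable $\tau$ and $\eta$, and every càdlàg path with $|\Lambda|\le L$, the basis-tracking policy satisfies*

$$\mathbb E^\Lambda|\Xi(t-)-N\xi(\lambda(t))|^2\le CN^2\varepsilon_l^2\qquad(t_l<t\le t_{l+1}),\tag{5}$$

$$\mathbb E^\Lambda\int_0^\kappa\mathcal N(t)\,dt\le CN\sum_{l:\,t_l<\kappa}\psi\big(\varepsilon_l,\Delta(\lambda(t_l))\big).\tag{6}$$

Thus, away from degeneracy, the nonbasic coordinates are quadratically small in the tracking error. By complementary slackness, only those coordinates have positive reduced cost.

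**Theorem 2.** *Under Assumption 1, for all $\kappa\ge1$ and $N\ge2$, the cost $\mathcal J_*$ of the basis-tracking policy satisfies $\mathbb E\mathcal J_*\le\kappa N(\varphi_*+C\rho)$. Consequently*

$$0\le\mathbb E\mathcal J_*-V\le C\kappa N\rho.$$

### 4.3. Asymptotic Optimality Without Growth Conditions

**Theorem 3.** *Fix any càdlàg $\Lambda$ with $\mathbb E\int_0^1|\Lambda|<\infty$. As $\min(\kappa,N)\to\infty$, both $V/(\kappa N)$ and $\mathbb E\mathcal J_*/(\kappa N)$ converge to $\varphi_*$. In particular, $\mathbb E\mathcal J_*/V\to1$ if $\varphi_*>0$.*

### 4.4. Sharpness of the Rate

**Theorem 4.** *Fix $H\in(0,1]$ and $\alpha\in[0,1]$. There are two networks, each with fixed $p$, $c$ and $b_*$, and constants $L,C,n_0$ with the following property. Whenever $\kappa,N\ge n_0$, one of the networks has an arrival rate process that satisfies Assumption 1 and under which every implementable policy has*

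$$\mathbb E\mathcal J-V\ge\kappa N\rho/C.$$

*The law of that process may depend on $\kappa$.*

## 5. Two Examples

**Example 1: The Value of Foresight.** There are three classes and two pools. Indexing activities by class and pool, take

$$\mu_{11}=1,\quad\mu_{12}=2,\quad\mu_{21}=2,\quad\mu_{22}=4,\quad\mu_{31}=1,$$

with all $\gamma_i=1$, $p=(5,2,2)$ and $c=(2,4)$. Let $\delta=\kappa^{-H/(1+H)}$, so that $\rho_1=\delta^{1+\alpha}$. For constants $\epsilon\in(0,1/2)$ and $K\ge2$ chosen later, put

$$n_*=\lfloor\kappa\delta\min(K\delta^\alpha,1/4)\rfloor,\qquad t_*=\kappa-2n_*/\delta\ge\kappa/2.$$

Before $t_*$, let $\lambda=(2,9,1)$. Divide the remaining time into $n_*$ cycles, each with two halves of length $1/\delta$. On each half, let $T(t)$ rise linearly from $0$ to $1$ during the first $\epsilon/\delta$ time units, stay at $1$, and fall linearly to $0$ during the last $\epsilon/\delta$ units. With independent fair signs $\chi_1,\chi_2,\ldots$, set

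$$\lambda(t)=\big(2,\ 10+\delta(\phi(t)-1),\ \delta\big),\tag{7}$$

where $\phi=0$ on the first half of cycle $l$ and $\phi=2\chi_lT$ on its second half.

Moving class 1 between the pools changes the amount of work in service by order $N$ and wastes no capacity. A manager who knows $\chi_l$ can empty this store before a rise in demand and fill it before a fall. That knowledge is worth order $N$ per cycle, which gives the term $\kappa N\rho_1$.

**Example 2: The Value of Preemption.** One pool serves two classes. All service and abandonment rates equal $1$, $p=(2,1)$ and $c=3/2$. The arrival rates are constant in time, with $\Lambda_2=2$ and

$$\Lambda_1=1+\tfrac12\chi U^{1/\alpha}.$$

Here $\chi$ is a fair sign and $U$ is independent and uniform on $[0,1]$. For $\alpha=0$, take $\Lambda_1=1$.

If class 1 leaves only a small fraction $u$ of the pool to class 2, then class 2 releases agents too slowly to absorb the fluctuations of class 1. For $u\ge N^{-1/2}$, the resulting loss per unit time is at least of order $1/u$. Averaging over $\Lambda_1$ gives the term $\kappa N\rho_2$.

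## 6. Concluding Remarks

We retain the Harrison–Zeevi staffing rule but replace the BHZ routing rule, and we claim no rate for the latter. Theorem 4 is a worst-case statement about the distance to $V$. Particular networks may converge faster, and our policy may be closer to the best implementable policy than it is to $V$.

The proofs use exponential service and patience times. Assumption 1 also requires a deterministic Hölder constant, so arrival rates that are diffusions are covered by Theorem 3 but not by Theorem 2. We have not optimized the constants or the tuning parameters.

## Appendix A. Proofs of the Main Results

Lemmas are stated where they are first needed and proved in Appendix B. Throughout, $\delta=\kappa^{-H/(1+H)}$. We often use $\kappa\rho_1\ge\kappa\delta^2\ge1$.

**Proof of Proposition 1.** Number the coordinates $a=1,2,\ldots$ and perturb the objective of (2) to

$$p\cdot\Gamma q-\epsilon\sum_k\iota_k+\sum_a\epsilon^{a+1}\xi_a.$$

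For any basis, each nonbasic reduced cost is a nonzero polynomial in $\epsilon$, so it has a constant sign for small $\epsilon>0$. Call the basis *eligible* if all these signs are positive. The feasible set is a nonempty polytope, so for each $\lambda$ some eligible basis is feasible. Any such basis gives the unique perturbed optimum for all small $\epsilon$, which is $\xi(\lambda)$. Let $\beta(\lambda)$ be the first such basis in a fixed order.

The feasibility regions of the eligible bases are finitely many closed convex sets that cover $\mathbb R^m_+$, and $\xi$ is affine on each. Hence $\xi$ is Lipschitz. So is $\Delta$, which is a fixed order statistic of $\xi$. For (ii), any coordinate in $\beta(\lambda)\setminus\beta(\lambda')$ is at least $\Delta(\lambda)$ at $\lambda$ and is zero at $\lambda'$.

For (iii), an eligible basis is also dual feasible for the objective $p\cdot\Gamma q-\epsilon\sum_k\iota_k$ when $\epsilon$ is small. Its multipliers $(y,-v)$ for that objective satisfy $v_k\ge\epsilon$, and $\mu_jy_{i(j)}=v_{k(j)}$ on basic activities. On a cycle of basic activities, they would give a nonzero vector annihilating the square matrix formed by the cycle's rows and columns. Those columns would then be dependent, which is impossible. Finally, each component of a basis has as many columns as nodes, so each tree has one slack variable. □

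**Proof of Theorem 1.** *Step 1: Prices.* Let $\mathcal D$ be the polytope of pairs $w=(y,v)$ with

$$0\le y\le p,\qquad 0\le v_k\le\max_j\mu_jp_{i(j)},\qquad A^\top v\ge R^\top y.$$

LP duality gives $\pi(\lambda,b)=\max_{\mathcal D}(y\cdot\lambda-v\cdot b)$. Define the reduced costs

$$d(w)=\big(A^\top v-R^\top y,\ \Gamma(p-y),\ v\big)\ge0.$$

Whenever $Ax+\iota=b$,

$$p\cdot\Gamma q=y\cdot(Rx+\Gamma q)-v\cdot b+d(w)\cdot\xi.\tag{8}$$

**Lemma 1.** *There is a measurable map $w=(y,v):\mathbb R^m_+\to\mathcal D$ such that $d(w(\lambda))\cdot\xi(\lambda)=0$ for all $\lambda$, and*

$$\mathbb E\int_0^1v(\Lambda(t))\,dt\le c,\qquad\mathbb E\int_0^1y(\Lambda(t))\cdot\Lambda(t)\,dt=\varphi_*.$$

*Step 2: A cost identity.* Put

$$M(t)=Z(t)-\int_0^t(N\lambda-RX-\Gamma Q),\qquad M^G(t)=G(t)-\int_0^t\Gamma Q.$$

For any admissible policy and any measurable path $\bar w=(\bar y,\bar v)$ in $\mathcal D$, integrating (8) gives

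$$p\cdot G(\kappa)=\int_0^\kappa\big[N\bar y\cdot\lambda-\bar v\cdot b+d(\bar w)\cdot\Xi\big]dt+\mathcal R,\tag{9}$$

where

$$\mathcal R=-\int_0^\kappa\bar y\cdot dZ+\int_0^\kappa\bar y\cdot dM+p\cdot M^G(\kappa).$$

Under a clairvoyant policy, $M$ and $M^G$ need not be martingales. The next lemma covers that case.

**Lemma 2.** *Suppose $|\Lambda|\le L$ and $\bar y$ is a left-continuous step function determined by $\Lambda$. Let $\mathcal T$ consist of its jump times and $\kappa$, and suppose each unit interval contains at most $L+3$ points of $\mathcal T$. Then every admissible policy has $\mathbb E^\Lambda|\mathcal R|\le C(N|\mathcal T|+\kappa)$.*

Partition $[0,\kappa]$ into cells, and let $\bar w(t)$ be the average of $w(\lambda(\cdot))$ over the cell containing $t$. Averaging preserves $\int v$. Applying (8) to $\xi(\lambda(t))$, once with $w(\lambda(t))$ and once with $\bar w(t)$, therefore gives

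$$\int_0^\kappa\bar y\cdot\lambda=\int_0^\kappa y(\lambda)\cdot\lambda-\int_0^\kappa d(\bar w)\cdot\xi(\lambda).$$

Drop the nonnegative term $d(\bar w)\cdot\Xi$ from (9). Whenever Lemma 2 applies, we obtain

$$\mathbb E^\Lambda[p\cdot G(\kappa)]+\int_0^\kappa v(\lambda)\cdot b\ \ge\ N\int_0^\kappa\big[y(\lambda)\cdot\lambda-d(\bar w)\cdot\xi(\lambda)\big]-C(N|\mathcal T|+\kappa).\tag{10}$$

By Lemma 1, the expectation of the left side is at most $\mathbb E\mathcal J$, whatever $b$ is.

*Step 3: Choice of cells.* Cut $[0,\kappa]$ at the multiples of $1/\delta$ and at the ends of the Hölder pieces. If $s$ and $t$ lie in one piece and $|s-t|\le2/\delta$, then $|\lambda(s)-\lambda(t)|\le2L\delta$. Hence $|\xi(\lambda(s))-\xi(\lambda(t))|\le C_0\delta$ for a constant $C_0$. Define

$$\mathcal C=\{t\le\kappa:\Delta(\lambda(t))\le C_0\delta\}.$$

Assumption 1(b) gives $\mathbb E\,\mathrm{Leb}(\mathcal C)\le C\kappa\delta^\alpha$.

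Suppose $t\notin\mathcal C$ and $s$ is as above. Every coordinate $a\in\beta(\lambda(t))$ is positive in $\xi(\lambda(s))$, so $d_a(w(\lambda(s)))=0$. These equations determine $y(\lambda(s))$. Since $d$ is affine, for almost every $t$ we have

$$d_a(\bar w(t))=0\ \text{ if }t\notin\mathcal C,\ a\in\beta(\lambda(t));\qquad d(\bar w(t))\cdot\xi(\lambda(t))\le C\delta\,1_{\mathcal C}(t).\tag{11}$$

Moreover, $\bar y$ can jump between two adjacent full-length cells of one piece only if the interior of the first lies in $\mathcal C$. Thus

$$|\mathcal T|\le C+\delta\,\mathrm{Leb}(\mathcal C),\qquad\mathbb E|\mathcal T|\le C\kappa\rho_1.\tag{12}$$

Take expectations in (10) and use Lemma 1, (11) and (12). □

**Proof of Proposition 2.** Let the policy run to the end of the last period. In period $l$, put

$$Y=(X-u)^+,\qquad\mathcal E(t)=|\Xi(t)-\hat\xi|,\qquad\mathcal E_l=|\Xi(t_l-)-\hat\xi|,$$

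$$W_l=N+N^2\sup_{t_l\le t\le t_{l+1}}|\lambda(t)-\hat\lambda_l|^2.$$

Let $\sigma$ be the time at which fixed mode begins, with $\sigma=\infty$ if it is not used in the period. The subscript $l$ on $\mathbb E$ and $\mathbb P$ denotes conditioning on $\Lambda$ and the history up to $t_l$.

**Lemma 3.** *There are $\eta,\nu,C_1>0$, depending only on $(R,A,\Gamma)$, such that for $t_l\le t<t_{l+1}$,*

$$\mathbb E_l\,\mathcal E(t)^2\le C_1e^{-\nu(t-t_l)}\mathcal E_l^2+CW_l,\tag{13}$$

$$(N\hat\Delta)^2\,\mathbb P_l(\sigma<\infty)+N\hat\Delta\,\mathbb E_l\int_{t_l}^{\sigma\wedge t_{l+1}}\sum_{j\in\hat\beta}Y_j\,dt\le C(\mathcal E_l^2+\tau W_l).\tag{14}$$

*In feedback mode, $\sum_{a\notin\hat\beta}\Xi_a\le C|Y|$.*

Fix $\tau\ge1$ with $C_1e^{-\nu\tau}\le1/4$. All expectations in the rest of this proof are conditional on $\Lambda$.

*Step 1: Tracking.* The arrival counts are Poisson, so

$$\mathbb EW_l+N^2\,\mathbb E|\hat\lambda_{l+1}-\hat\lambda_l|^2\le C(N+N^2\omega_l^2).$$

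Also $\mathcal E_{l+1}\le\mathcal E(t_{l+1}-)+CN|\hat\lambda_{l+1}-\hat\lambda_l|$. By (13),

$$\mathbb E\mathcal E_{l+1}^2\le\tfrac12\mathbb E\mathcal E_l^2+C(N+N^2\omega_l^2).$$

Since $\mathcal E_0\le C$, it follows that $\mathbb E(\mathcal E_l^2+W_l)\le CN^2\varepsilon_l^2$. A second use of (13), with the Lipschitz property of $\xi$, gives (5).

*Step 2: Nonbasic coordinates.* Write $\beta_l$ and $\Delta_l$ for the basis and gap at $\lambda(t_l)$. Put $\psi_l=\psi(\varepsilon_l,\Delta_l)$ and $g_l=\mathbb E\sum_{j\notin\beta_l}X_j(t_l-)$. We claim that

$$\mathbb E\int_{t_l}^{t_{l+1}}\mathcal N\,dt\le Cg_l+CN\psi_l,\qquad g_{l+1}\le e^{-\underline\mu\tau}g_l+CN\psi_l.\tag{15}$$

As $g_0=0$, summing (15) proves (6).

Choose $C_2$ so large that $\Delta_l>C_2\varepsilon_l$ forces $\beta(\lambda(t))=\beta_l$ on $[t_l,t_{l+1}]$. This is possible by Proposition 1. If $\Delta_l\le C_2\varepsilon_l$, then $\varepsilon_l\le C\psi_l$, and (15) follows from (5).

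Suppose instead that $\Delta_l>C_2\varepsilon_l$. The event $\Omega_l=\{\hat\beta=\beta_l,\ \hat\Delta\ge\Delta_l/2\}$ holds unless $|\hat\lambda_l-\lambda(t_l)|\ge\Delta_l/C$. Chebyshev's inequality and (14) give

$$\mathbb P\big(\Omega_l^c\cup\{\sigma<\infty\}\big)\le C\varepsilon_l^2/\Delta_l^2.$$

By (5) and the Cauchy–Schwarz inequality, this exceptional event contributes at most $CN\varepsilon_l^2/\Delta_l\le CN\psi_l$ to each left side in (15).

Outside the exceptional event, nonbasic activities have quota zero throughout the period. No service starts in them, and the services already in progress end at rate at least $\underline\mu$. This gives the second inequality in (15). On the same event, Lemma 3 gives

$$\mathcal N(t)\le C\sum_{j\in\beta_l}Y_j(t)+C\sum_{j\notin\beta_l}X_j(t_l-).$$

The first inequality now follows from (14), applied on $\Omega_l$. □

**Proof of Theorem 2.** Use (9) with the prices $\bar w$ of Step 3 in the proof of Theorem 1. Since $b\ge Nb_*$, we have $N\bar y\cdot\lambda-\bar v\cdot b\le N\pi(\lambda,b_*)$. Rounding the staffing vector costs at most $C\kappa$. By Lemma 2 and (12),

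$$\mathbb E\mathcal J_*\le\kappa N(\varphi_*+C\rho)+\mathbb E\int_0^\kappa d(\bar w)\cdot\Xi\,dt.$$

We bound the last integral separately on $\mathcal C$ and off $\mathcal C$.

Put $\varepsilon=N^{-1/2}+\kappa^{-H}$. Assumption 1(a) gives $\omega_l\le C\kappa^{-H}$ for all but at most $C$ indices, and $\omega_l\le2L$ for all indices. Hence $\varepsilon_l\le C\varepsilon+\varepsilon_l'$, where $\varepsilon_l'\ge0$ and $\sum_l\varepsilon_l'\le C$. By (11) and (5), the set $\mathcal C$ contributes at most

$$C\kappa N\delta^\alpha(\delta+\varepsilon)+CN\le C\kappa N\rho.$$

Off $\mathcal C$, (11) gives $d(\bar w)\cdot\Xi\le C\mathcal N$, so (6) applies. The function $\psi$ is increasing and 2-Lipschitz in its first argument. For $t$ in period $l$ we have $\Delta(\lambda(t))\le\Delta_l+C\varepsilon_l$, and therefore

$$\psi_l\le C\psi\big(\varepsilon,\Delta(\lambda(t))\big)+C\varepsilon_l'.$$

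The last, possibly incomplete, period has $\psi_l\le C$. Since $\psi(\varepsilon,\Delta)=\varepsilon^2\int_\varepsilon^\infty x^{-2}1\{\Delta\le x\}\,dx$, Assumption 1(b) yields

$$\mathbb E\sum_l\psi_l\le C+C\kappa\,\varepsilon^2\int_\varepsilon^\infty\frac{\min(1,Lx^\alpha)}{x^2}\,dx.$$

The last term is at most $C\kappa\varepsilon^{1+\alpha}$ if $\alpha<1$. If $\alpha=1$, it is at most

$$C\kappa\big[N^{-1}\log N+\kappa^{-2H}(1+\log\kappa)\big].$$

Both expressions are at most $C\kappa\rho$. This proves the first assertion, and Theorem 1 gives the second. □

**Proof of Theorem 3.** Each càdlàg path is bounded and Riemann integrable. We apply the conditional estimates with $L=1+\lceil\sup|\Lambda|\rceil$, so their constants now depend on the path.

By (5),

$$\frac{\mathbb E^\Lambda[p\cdot G(\kappa)]}{\kappa N}\le\int_0^1\pi(\Lambda,b_*)+C\Big(N^{-1/2}+\frac1\kappa\sum_l\omega_l\Big).$$

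The error tends to zero by Riemann integrability. The left side is at most $\int_0^1p\cdot\Lambda$, which has finite mean. The reverse Fatou lemma gives $\limsup\mathbb E\mathcal J_*/(\kappa N)\le\varphi_*$.

For the lower bound, use (10) with cells cut at the multiples of $\sqrt\kappa$. Then $|\mathcal T|\le\sqrt\kappa+1$, and $d(\bar w)\cdot\xi(\lambda)$ is at most $C$ times the oscillation of $\lambda$ on the cell. The right side of (10) does not involve the policy, and after division by $\kappa N$ it converges pathwise to $\int_0^1y(\Lambda)\cdot\Lambda$. The left side is nonnegative, so the right side may be replaced by its positive part. Fatou's lemma and Lemma 1 give $\liminf V/(\kappa N)\ge\varphi_*$. □

**Proof of Theorem 4.** Steps 1–4 use Example 1 to fix $K$ and to treat the case $\rho_1\ge K\rho_2$. In those steps $C$ is an absolute constant, independent of $K$ and $\epsilon$. Steps 5–7 use Example 2 for the other case. Throughout, $\kappa$ and $N$ are large.

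*Step 1: Example 1 satisfies Assumption 1.* Take $b_*=(3,2)$. For $\theta\in[0,2]$, the prices

$$y=(2\theta,\ \theta,\ 2\min(\theta,1)),\qquad v=\theta c\tag{16}$$

belong to $\mathcal D$. At the rates (7), they give

$$y\cdot\lambda-v\cdot b_*=\delta\big[\theta(\phi-1)+2\min(\theta,1)\big].\tag{17}$$

The maximum over $\theta$ is $\delta\Psi(\phi)$, where $\Psi(\phi)=\max(0,1+\phi,2\phi)$.

Given numbers $s$ and $s'$, put $g=\delta(\phi-1)+s'$ and

$$\begin{aligned}&x_{11}=2-2s+s',\quad x_{12}=s,\quad x_{21}=1+2s-s'-g^-/2,\quad x_{22}=2-s,\\&x_{31}=\min(\delta,g^-/2),\qquad q=(0,\ g^+,\ \delta-x_{31}).\end{aligned}\tag{18}$$

Substitution shows that

$$Ax\le b_*,\qquad\lambda-Rx-q=(-s',s',0),\qquad p\cdot q=\delta\Psi(\phi+s'/\delta).\tag{19}$$

Taking $s=1/2$ and $s'=0$ shows that (16) is dual optimal with $\theta=0,1,2$ when $\phi<-1$, $|\phi|\le1$, $\phi>1$, respectively. The rates before $t_*$ correspond to replacing $\delta$ by $1$ and $\phi$ by $0$. By symmetry, this optimal $\theta$ has mean one at every time. So zero is a subgradient of $\varphi$ at $b_*$, and $b_*$ is a minimizer.

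Every feasible point of (2) satisfies

$$2q_1+q_2-2x_{31}-2\iota_1-4\iota_2=\delta(\phi-1).$$

With complementary slackness, this shows that every optimal point has $q_1=0$ and:

- $x_{31}=\delta(1-\phi)/2$, $q_3=\delta(1+\phi)/2$ and $\iota=0$, if $|\phi|\le1$;
- $q_2=\delta(\phi-1)$, $q_3=\delta$ and $\iota=0$, if $\phi>1$;
- $x_{31}=\delta$ and $2\iota_1+4\iota_2=\delta(|\phi|-1)$, if $\phi<-1$.

The constraints then force $x_{21}$, $x_{22}$ and one of $x_{11},x_{12}$ to be at least $1/2$. A basis has five elements. Hence $\Delta\ge1/2$ before $t_*$, and $\Delta\ge\delta\,\big||\phi|-1\big|/6$ afterward.

The fraction of $[t_*,\kappa]$ on which $\Delta\le x$ is therefore at most $C\min(1,x/\delta)\le C(x/\delta)^\alpha$. That interval is a fraction at most $2K\delta^\alpha$ of the horizon, which proves Assumption 1(b). On that interval, $\delta\phi$ is bounded by $2\delta$ and has slope at most $2\delta^2/\epsilon$. Since $\delta(\kappa\delta)^H=1$, Assumption 1(a) holds with two pieces and Hölder constant $4/\epsilon$.

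*Step 2: A policy with foresight.* Staff $\lceil Nb_*\rceil$ and use basis tracking until $t_*$. Apply (9) on $[0,t_*]$ with $\theta=1$, and (6) to the constant path $(2,9,1)$. The expected penalty up to $t_*$ is at most $Nt_*+C(N+\kappa)$.

After $t_*$, use (18) with $s'=ds/dt$ and $s(t_*)=1/2$. With $\chi_0=0$, choose

$$s'=\tfrac38\delta(\chi_{l-1}+\chi_l)T\ \text{ on the first half of cycle }l,\qquad s'=-\tfrac34\delta\chi_lT\ \text{ on its second half}.$$

Then $s\in[1/8,7/8]$, so $x\ge0$ for small $\delta$. By (19), the mean of $p\cdot q$ is $\delta$ on first halves. On second halves it is $\delta\,\mathbb E\Psi(\tfrac54\chi_lT)\le\tfrac54\delta$. Its integral over a cycle is thus at most $9/4$. The path $z=Bx+q$ satisfies $\dot z=\lambda-Rx-q+O(\delta^2/\epsilon)$ almost everywhere.

Use the admissible control

$$X_j=Nx_j\min\Big(1,\frac{Z_{i(j)}}{N(Bx)_{i(j)}}\Big),$$

with $X_j=0$ when $x_j=0$. Put $\zeta=Z-Nz$. For each class $i$, the differences $X_j-Nx_j$ with $i(j)=i$, and $Q_i-Nq_i$, have a common sign and sum to $\zeta_i$. All service and abandonment rates are at least one, and the total event rate is at most $C(N+|\zeta|)$. Hence

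$$\frac d{dt}\mathbb E^\Lambda|\zeta|^2\le-\mathbb E^\Lambda|\zeta|^2+C(N+N^2\delta^4/\epsilon^2).$$

Also $\mathbb E^\Lambda|\zeta(t_*)|^2\le CN^2$ and $|Q-Nq|\le|\zeta|$. Since $c\cdot b_*=14$, we conclude that

$$V\le N(14\kappa+t_*)+Nn_*\Big(\frac94+\frac{C\delta}\epsilon+\frac C{\delta\sqrt N}\Big)+C(N+\kappa).\tag{20}$$

*Step 3: Policies without foresight.* Consider any nonanticipating policy. We may assume $|b|\le CN$, since otherwise the personnel cost alone proves the claim.

Use (16) with the following path $\theta(t)$. It equals $1$ before $t_*$. In cycle $l$, it moves linearly from $1$ to $1+\chi_l$ during the last $\epsilon/\delta$ units of the first half. It returns linearly to $1$ during the last $\epsilon/\delta$ units of the second half, and is constant elsewhere. Call these two intervals the first and second *ramps*.

Given $\Lambda$, the martingale terms in (9) have mean zero. Also $\mathbb Ev(t)=c$, so the terms in $b$ cancel. By (17),

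$$\mathbb E\int_0^\kappa y\cdot\lambda\ge14\kappa+t_*+(3-C\epsilon)n_*.$$

Integrating by parts and using $\mathbb E^\Lambda|Z(t)|\le CN$, we get

$$\mathbb E\mathcal J\ge N\big[14\kappa+t_*+(3-C\epsilon)n_*\big]-CN+\mathbb E\int_0^\kappa\big[\dot y\cdot Z+d(w)\cdot\Xi\big]dt.$$

The last integrand is nonnegative off the ramps. On the ramps, $\mathbb E^\Lambda Z_3(t)\le N\delta+Ne^{-(t-t_*)}\le CN\delta$. Terms involving class 3 therefore cost at most $CN\delta$ per cycle. The rest of $\dot y\cdot Z$ is $\dot\theta(2Z_1+Z_2)$.

On the first ramp this has mean zero, because $\chi_l$ is independent of the history. On the second ramp, $\dot\theta=-\chi_l\delta/\epsilon$, and we write

$$2Z_1+Z_2=Z_1+(b_1+b_2)-X_{31}+(Q_1+Q_2-I_1-I_2).$$

The term $b_1+b_2$ contributes zero in expectation. Class 1 arrives at rate $2N$ and departs at a rate between $Z_1$ and $2Z_1$, so

$$N(1-e^{-2t})\le\mathbb E^\Lambda Z_1(t)\le2N.$$

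Thus $Z_1$ contributes at least $-N/2-N\delta$. Finally,

$$d(w)\cdot\Xi\ge(2-\theta)(Q_1+Q_2)+\theta(I_1+I_2).$$

After the first time unit of the ramp, $2-\theta\ge|\dot\theta|$ if $\chi_l=1$, and $\theta\ge|\dot\theta|$ if $\chi_l=-1$. From then on, $d(w)\cdot\Xi+\dot\theta(Q_1+Q_2-I_1-I_2)\ge0$. The first time unit costs at most $CN\delta/\epsilon$. Therefore

$$\mathbb E\mathcal J\ge N(14\kappa+t_*)+Nn_*\Big(\frac52-C\epsilon-\frac{C\delta}\epsilon\Big)-CN.\tag{21}$$

*Step 4: Comparison.* For large $\kappa$, we have $n_*\ge K/2$ and $n_*\ge\kappa\rho_1/8$. If $\rho_1\ge K\rho_2$, then $\delta\sqrt N\ge\sqrt K$ and $\kappa\le\kappa N\rho_2\le8Nn_*/K$. Subtracting (20) from (21) gives

$$\mathbb E\mathcal J-V\ge Nn_*\Big(\frac14-C\epsilon-\frac{C\delta}\epsilon-\frac C{\sqrt K}\Big).$$

Fix $\epsilon$ small and $K$ large. For large $\kappa$, the right side is at least $Nn_*/8\ge\kappa N\rho/128$.

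*Step 5: Reduction in Example 2.* Now suppose $\rho_1<K\rho_2$, and let constants depend on $K$ and $\alpha$. Since $1/\kappa\le\rho_1$, we have $\kappa\ge\sqrt N/C$. In Example 2,

$$\pi(\lambda,b)=(\lambda_1-b)^++(\lambda_1+\lambda_2-b)^+,\qquad\varphi(b)=\tfrac72+\tfrac12\mathbb E|\Lambda_1-b|\quad(b\le5/2).$$

So $b_*=1$ and $\Delta(\Lambda)=|\Lambda_1-1|$, and Assumption 1 holds. Moreover,

$$\varphi(b)-\varphi_*\ge\min(|b-1|,1/2)^{1+\alpha}/C.$$

Under any nonanticipating policy, and given $\Lambda$, the headcounts are independent $M/M/\infty$ processes started empty. The penalty rate is at least $\pi(Z,b)$, with equality under preemptive priority to class 1. Jensen's inequality gives $\mathbb E\mathcal J\ge\kappa N\varphi(b/N)-CN$. Theorem 2 gives $V\le\kappa N(\varphi_*+C\rho_2)$. The claim therefore holds unless

$$|b/N-1|\le C\rho_2^{1/(1+\alpha)},\tag{22}$$

which we now assume.

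Put $g=(b-Z_1)^+$. We have $2Q_1+Q_2=Q_1+I+Z_1+Z_2-b$ and $Q_1-I=Z_1+X_2-b$. It follows that

$$2Q_1+Q_2-\pi(Z,b)\ge|X_2-g|-(b-Z_1-Z_2)^+.$$

For $t\ge\log N$, a Poisson tail bound shows that the last term has mean at most $Ce^{-N/C}$. Compare with preemptive priority at the same $b$. With $h(t)=\mathbb E^\Lambda|X_2(t)-g(t)|$, this gives

$$\mathbb E\mathcal J-V\ge\mathbb E\int_{\log N}^\kappa h(t)\,dt-C\kappa e^{-N/C}.\tag{23}$$

*Step 6: A nonpreemptive policy cannot follow $g$.* Put $u=b/N-\Lambda_1$ and $\bar u=\max(u,N^{-1/2})$. Fix $K_1\ge1$, let constants depend on it, and suppose $u\ge-K_1N^{-1/2}$. Take $t\ge\log N$ and $1/N\le s\le1$.

Given $\Lambda$, the pair $(Z_1(t),Z_1(t+s))$ has the law of $(P_0+P_1,P_0+P_2)$, with independent Poisson variables $P_0,P_1,P_2$. Their means satisfy

$$m_0\asymp N,\qquad m_0+m_1\le N\Lambda_1,\qquad m_1\le m_2\asymp Ns.$$

Each of the events

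$$P_0\le m_0-(K_1+1)\sqrt N,\qquad P_1\le m_1,\qquad P_2\ge m_2+\sqrt{Ns}$$

has probability bounded away from zero. This follows from the central limit theorem for large means and from the Poisson probabilities for bounded means. When all three occur, $g(t)\ge\sqrt N$ and $g(t)-g(t+s)\ge\sqrt{Ns}$. Hence

$$\mathbb E^\Lambda(g(t)-g(t+s))^+\ge\sqrt{Ns}/C.$$

Without preemption, each customer in service at $t$ leaves service by $t+s$ with probability at most $s$. Since $\mathbb E^\Lambda g(t)\le CN\bar u$,

$$\mathbb E^\Lambda(X_2(t)-X_2(t+s))^+\le s\,\mathbb E^\Lambda X_2(t)\le h(t)+CsN\bar u.$$

The triangle inequality now gives

$$2h(t)+h(t+s)\ge\sqrt{Ns}/C-CsN\bar u.$$

Choose $s=s_0/(N\bar u^2)$ with $s_0$ a small constant. This lies in $[1/N,1]$ when $\bar u\le\sqrt{s_0}$. Integrating over $t\in[\log N,\kappa-1]$, we obtain

$$\int_{\log N}^\kappa h(t)\,dt\ge\frac\kappa{C\bar u}\qquad\text{if }-K_1N^{-1/2}\le u\le\sqrt{s_0}.\tag{24}$$

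*Step 7: Averaging.* If $\alpha<1$, the event $|\Lambda_1-1|\le N^{-1/2}$ has probability at least $N^{-\alpha/2}$. On it, (22) gives $|u|\le K_1N^{-1/2}$ for a suitable constant $K_1$. By (24), the expectation in (23) is at least $\kappa N^{(1-\alpha)/2}/C$.

If $\alpha=1$, then by (22) the variable $u$ has density one on $[0,1/4]$. Integrating (24) from $N^{-1/2}$ to $\min(\sqrt{s_0},1/4)$ gives at least $\kappa(\log N)/C$.

In both cases, (23) is at least $\kappa N\rho_2/C$, and $\rho\le(K+1)\rho_2$. □

## Appendix B. Proofs of Auxiliary Results

**Proof of Lemma 1.** Let $\mathsf m$ be the law of $\Lambda$ at an independent uniform time. The measurable maps $w:\mathbb R^m_+\to\mathcal D$ form a weakly compact convex subset of $L^2(\mathsf m)$. Define

$$\ell(w,b)=c\cdot b+\int\big(y(\lambda)\cdot\lambda-v(\lambda)\cdot b\big)\,\mathsf m(d\lambda).$$

This function is affine and continuous in each argument. Weak continuity in $w$ follows by truncating $\lambda$, because the maps are uniformly bounded and $\lambda$ is integrable.

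Sion's (1958) theorem permits the exchange of supremum and infimum for a separately continuous concave-convex function on a product of convex sets, one of which is compact. Thus

$$\max_w\inf_{b\ge0}\ell(w,b)=\inf_{b\ge0}\max_w\ell(w,b)=\varphi_*.$$

The outer maximum is attained by upper semicontinuity. For a maximizer $w$, finiteness of the infimum forces $\int v\,d\mathsf m\le c$, and then $\int y\cdot\lambda\,d\mathsf m=\varphi_*$.

Also $\varphi_*\le\ell(w,b_*)\le\varphi(b_*)=\varphi_*$. So $w(\lambda)$ is dual optimal at $(\lambda,b_*)$ for $\mathsf m$-almost every $\lambda$. On the exceptional set, replace it by the first optimal vertex of $\mathcal D$. Identity (8) then gives $d(w(\lambda))\cdot\xi(\lambda)=0$ for all $\lambda$. □

**Proof of Lemma 2.** Condition on $\Lambda$. We use the standard approximation of a martingale by its values at successive exit times. For each driving process, put $\tilde\Pi(s)=\Pi(s)-s$, $s_0=0$, and

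$$s_{l+1}=\inf\{s>s_l:|\tilde\Pi(s)-\tilde\Pi(s_l)|\ge N\}.$$

The step function equal to $\tilde\Pi(s_l)$ on $[s_l,s_{l+1})$ is within $N$ of $\tilde\Pi$, and its jumps have size at most $N+1$. For an integrable stopping time $U$, orthogonality of martingale increments gives

$$N^2\,\mathbb E\#\{l\ge1:s_l\le U\}\le\mathbb EU.$$

The argument of $\Pi_i^{(1)}$ never exceeds $L\kappa N$. Because $Z\ge0$, the arguments of $\Pi_i^{(2)}$ and $\Pi_i^{(3)}$ never pass the time of their jump number $F_i(\kappa)+1$. Given the arrivals, this is a stopping time, and its overall mean is at most $L\kappa N+1$. None of these bounds involves the policy.

Composing with the nondecreasing time changes, we find that $(M,M^G)$ is uniformly within $CN$ of a step process whose total variation $\mathcal V(t)$ on $[0,t]$ satisfies $\mathbb E^\Lambda\mathcal V(\kappa)\le C\kappa$. Summation by parts gives

$$\Big|\int_0^\kappa\bar y\cdot dM\Big|+|M^G(\kappa)|\le CN|\mathcal T|+C\mathcal V(\kappa).$$

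Next, $dZ_i\le(LN-\underline\mu Z_i)\,dt+dM_i$. Therefore

$$Z_i(t)\le CN+\int_0^te^{-\underline\mu(t-s)}dM_i(s)\le CN+\int_0^te^{-\underline\mu(t-s)}d\mathcal V(s).$$

Sum over $t\in\mathcal T$ and use the bound on the number of points per unit interval. This gives

$$\Big|\int_0^\kappa\bar y\cdot dZ\Big|\le C\sum_{t\in\mathcal T}|Z(t)|\le CN|\mathcal T|+C\mathcal V(\kappa).$$

Taking expectations completes the proof. □

**Proof of Lemma 3.** Put $\zeta=Z-\hat z$, $S=1+|\zeta|+|Y|$ and $W=W_l$. In this proof, $C'$ and $O(\cdot)$ involve constants that depend only on $(R,A,\Gamma)$.

Services start only below integer quotas, so starts change neither $\zeta$ nor $Y$. After the starts have been made,

$$X_j<u_j\quad\Longrightarrow\quad Q_{i(j)}=0\ \text{ or }\ I_{k(j)}=0.\tag{25}$$

The vector $\hat\xi$ solves (3) with $(\hat z,Nb_*)$ in place of $(z,b)$. Hence

$$\tilde\xi(Z)=\hat\xi+\mathcal G\zeta+O(1)\tag{26}$$

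for a matrix $\mathcal G$ determined by the rooted forest. It follows that $S\le C'(1+\mathcal E)$ in any state and either mode. It also follows that the change of mode multiplies $S$ by at most $C'$. The drift of $\zeta$ is

$$h=N(\lambda-\hat\lambda_l)-R(X-\hat x)-\Gamma(Q-\hat q).$$

Steps 1 and 2 show that in each mode, after the starts, there is a positive definite matrix $P$ with

$$\mathcal E\le C'S,\qquad 2\zeta^\top Ph\le-|\zeta|^2+C'(|Y|^2+W).\tag{27}$$

*Step 1: Feedback mode.* Here $S\le\eta N\hat\Delta$. For small $\eta$, (26) shows that every basic coordinate of $\tilde\xi(Z)$ is at least $N\hat\Delta/2$. In particular, $Bu\le Z$ and $Au\le b$.

If $X_j<u_j$, then (25) gives an endpoint of $j$ at which the incident $X$'s sum to at least the incident quotas. So $u_j-X_j\le\sum_{j'}Y_{j'}$. Therefore

$$|\Xi-\tilde\xi(Z)|\le C'|Y|.$$

This proves the last assertion of the lemma and the first part of (27). It also gives $h=-\mathcal A\zeta+O(|Y|+\sqrt W)$, where $\mathcal A=(R,\Gamma,0)\,\mathcal G$.

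When (3) is solved from the leaves, the variable that leads from class $i$ toward its root is $Z_i$ minus the flows on the edges to its children. For a root class, this variable is $\tilde q_i$. The flows to the children depend only on descendants of $i$. So $\mathcal A$ is triangular in a leaf-to-root order, and each diagonal entry is some $\mu_j$ or $\gamma_i$. The Lyapunov equation $P\mathcal A+\mathcal A^\top P=2\,\mathrm{Id}$ thus has a positive definite solution, and (27) follows.

*Step 2: Fixed mode.* For class $i$, consider the numbers $X_j-\hat x_j$ with $i(j)=i$, together with $Q_i-\hat q_i$. Their sum is $\zeta_i$. If $Q_i=0$, each is at most $|Y|$. If $Q_i>0$, then (25) and $Au\le b$ give $|X_j-\hat x_j|\le C'(1+|Y|)$ for all these $j$.

In both cases, the numbers acquire a common sign after changes of size $O(1+|Y|)$. Hence $\mathcal E\le C'S$, and

$$h_i=-\bar\mu_i\zeta_i+O(|Y|+\sqrt W),$$

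where $\bar\mu_i\ge\underline\mu$ is a weighted average of the service and abandonment rates of class $i$. This gives (27) with $P=\mathrm{Id}/\underline\mu$.

*Step 3: The excess over the quotas.* Suppose $Y_j>0$, and consider the drift of $X_j-u_j$ due to events, excluding starts. In fixed mode, or for a nonbasic activity in feedback mode, it is $-\mu_jX_j\le-\underline\mu Y_j$. For a basic activity in feedback mode, it is

$$-\mu_jX_j-(\mathcal Gh)_j\le-\underline\mu Y_j-\tfrac12\underline\mu N\hat\Delta+C'(S+\sqrt W)\le-\underline\mu Y_j-\tfrac14\underline\mu N\hat\Delta+C'\sqrt W,$$

provided $\eta$ is small enough. This fixes $\eta$.

*Step 4: The Lyapunov inequality.* Each event changes $\zeta$ and $X-u$ by $O(1)$. The total event rate is at most $C(W+S)$, because $|\hat z|\le C'N|\hat\lambda_l|\le CW$. For all real $x$ and $x'$,

$$((x+x')^+)^2\le(x^+)^2+2x^+x'+x'^2.$$

Let $\Phi=1+\zeta^\top P\zeta+K_2|Y|^2$, where $K_2$ is a large constant depending only on $(R,A,\Gamma)$. There are finitely many rooted forests, so $S^2/C'\le\Phi\le C'S^2$ in both modes. Combining (27), Step 3 and Young's inequality, the generator $\mathcal L$ of the current mode satisfies

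$$\mathcal L\Phi\le-\nu\Phi-\nu N\hat\Delta\,1\{\text{feedback mode}\}\sum_{j\in\hat\beta}Y_j+CW,\tag{28}$$

with $\nu>0$ depending only on $(R,A,\Gamma)$. Dynkin's formula applies, since $Z\le F$ and $F$ has Poisson moments.

Apply that formula to $e^{\nu(t-t_l)}\Phi$, first up to $\sigma$ and then from $\sigma$ onward. There is at most one change of mode, and it multiplies $\Phi$ by at most $C'$. Since $\Phi(t_l)\le C'(1+\mathcal E_l^2)$ and $\mathcal E^2\le C'\Phi$, this proves (13).

Finally, apply the formula to the feedback version of $\Phi$ up to $\sigma\wedge t_{l+1}$. On $\{\sigma<\infty\}$, the failure of (4) gives $\Phi\ge(\eta N\hat\Delta)^2/C'$ at time $\sigma$, before the quotas are changed. Together with (28), this proves (14). □
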